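# Let That Exit Go: Tight Guarantees for Early-Exit Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Most early-exit (EE) models stop as soon as a confidence score clears a per-exit threshold. How much does this lose against the best possible exit policy, and how well can the interdependent thresholds be tuned? Recent work argues that thresholding has no constant-factor guarantee and that recall of earlier exits is needed.

We answer both questions exactly in the worst case. If each confidence is calibrated given the exits seen so far, thresholding without recall comes within a factor $2$ of the Bayes-optimal policy, for any number of exits and under arbitrary correlation. The thresholds can be drawn at random, without data. The factor $2$ is tight, and it is NP-hard to beat even against the best thresholds. More generally, suppose that continuing can multiply the expected loss by at most $\kappa$. Then randomized thresholds can always match every policy within a factor $\alpha$ in latency and $\beta$ in loss if and only if $1/\alpha+\kappa/\beta\le1$. Unless P = NP, the same curve is the limit of efficient tuning.

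Keeping one running sum improves $2$ to $e/(e-1)$, and no learner with a fixed sample size guarantees less. On calibrated models recall brings no benefit, and optimizing the recall objective can lose an unbounded factor to thresholding.

## 1 Introduction

An EE model attaches classifiers to the intermediate layers of a network, so that easy inputs can leave early [TMK16, XTL+20]. The usual exit rule compares the current confidence with a threshold. This rule ignores the history of the input and makes no forecast of what later layers will add. Its thresholds are also awkward to tune, because each one changes the population that reaches the next. Systems therefore rely on greedy or grid search [DPI+24, HZC+26].

Yang, Zhang, Morgenstern and Xu [YZMX25a] asked for exit rules with provable guarantees. They showed that no policy without recall approximates the offline optimum, and they computed the online optimum with recall for Markovian losses. They concluded that recall is necessary. Yet in their experiments the optimal policy was close to a threshold rule.

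Their two theorems use different benchmarks, and in their counterexample all online policies perform equally well. The distance from thresholding to the best *implementable* policy is thus left open. So is the complexity of tuning.

We show that one parameter governs both quantities. It measures *overthinking* [KHD19]: the factor $\kappa$ by which further computation can raise the expected loss. Calibrated models have $\kappa=1$. The worst-case price of thresholding is exactly $1+\kappa$, and so is the best approximation ratio for tuning in polynomial time, unless P = NP.

Appendix A reviews earlier work and the origins of the tools we use.

### 1.1 Contributions

- **A Universal Guarantee for Thresholding.** Independent random thresholds, which depend only on the layer costs and one scale parameter, are within $1+\kappa$ of the online optimum (§3). No Markov assumption or discretization is needed. The factor $2$ applies to the posterior risk of any finite-horizon Bayesian sequential decision problem with fixed observation costs.
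- **The Exact Accuracy–Latency Frontier.** The guarantee $1/\alpha+\kappa/\beta\le1$ cannot be improved by any rule that looks only at the current loss (§4.1).
- **Optimal Hardness of Tuning.** Any improvement is NP-hard, even when the competitor is itself a threshold rule (§4.2). In the worst case, no efficient use of the data beats ignoring it.
- **The Roles of Memory and Recall.** A rule with one parameter attains the ratio $1/(1-e^{-1/\kappa})$, which is optimal among learned policies. Recall does not help calibrated models (§5).

## 2 Problem Formulation

### 2.1 Exit Decisions and Thresholds

**Notations.** There are $n$ exits. Reaching exit $i$ from its predecessor costs $c_i\ge0$, and $C_i=c_1+\dots+c_i$. The $\sigma$-field $\mathcal F_i$ contains everything a policy may use at exit $i$, and $\mathcal F_1\subseteq\dots\subseteq\mathcal F_n$. The loss $R_i\ge0$ is integrable and $\mathcal F_i$-measurable. It is the expected loss of predicting at exit $i$, given $\mathcal F_i$. The joint distribution is arbitrary. A *trace* is the sequence of observations for one input.

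**Definition 2.1** (Online Optimal). *A policy is a stopping time $\tau\in[n]$, possibly using independent coins. Its latency, loss and latency-aware loss are*
$$T(\tau)=\mathbb E[C_\tau],\qquad L(\tau)=\mathbb E[R_\tau],\qquad \theta_\lambda(\tau)=L(\tau)+\lambda T(\tau),$$
*where $\lambda>0$. We write $\mathrm{OPT}=\min_\tau\theta_\lambda(\tau)$.*

The benchmark knows the distribution and may use the whole history.

**Definition 2.2** (Threshold and Memoryless Rules). *A threshold rule stops at the first $i$ with $R_i\le\sigma_i$, for constants $\sigma_1,\dots,\sigma_{n-1}$. A memoryless rule stops at the first $i$ with $R_i\in B_i$, for fixed Borel sets $B_i$. Both stop at exit $n$ if they reach it. A randomized rule draws its parameters independently of the input.*

### 2.2 From Calibration to a Theoretical Model

**Definition 2.3** (Overthinking Factor). *An instance has overthinking factor at most $\kappa\ge1$ if*
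$$\mathbb E[R_\rho\mid\mathcal F_i]\le\kappa R_i\qquad\text{for every $i$ and every stopping time }\rho\ge i.$$
*We then call it a $\kappa$-instance.*

The $1$-instances are exactly those in which $R$ is a supermartingale. The loss may still rise sharply on individual inputs.

Let $Y$ be the true label, or the prediction of the backbone. Call the model *calibrated* if exit $i$ outputs $\pi_i(y)=\Pr(Y=y\mid\mathcal F_i)$. Its conditional error probability is then $R_i=1-\max_y\pi_i(y)$, the usual softmax score. This notion conditions on the earlier exits, so it is stronger than calibration of each exit separately.

**Lemma 2.4** (Calibration). *Every calibrated model is a $1$-instance. Conversely, every supermartingale with values in $[0,1/2]$ is the loss sequence of a calibrated binary model.*

The first statement holds for any posterior risk $R_i=\min_a\mathbb E[\ell(a,Y)\mid\mathcal F_i]$ with $\ell\ge0$. In that setting $\mathrm{OPT}$ is the risk of the Bayes sequential procedure [ABG49].

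## 3 On Thresholding with No Recall

At exit $i$ a policy either pays the loss $R_i$ or pays the latency $c_{i+1}$. Algorithm 1 makes the odds of stopping equal to $hc_{i+1}:R_i$. The two expected payments are then in ratio $h$ after every history.

> **Algorithm 1: Balanced Random Thresholds**
>
> **Require:** costs $c_1,\dots,c_n$ and a scale $h>0$.
> 1. Draw $U_1,\dots,U_{n-1}$ independently and uniformly from $(0,1)$.
> 2. Set $\sigma_i=h\,c_{i+1}U_i/(1-U_i)$.
> 3. Stop at the first $i$ with $R_i\le\sigma_i$, or at exit $n$ if there is none.

**Theorem 3.1** (Guarantee for Thresholding). *On any $\kappa$-instance, the rule $\rho$ of Algorithm 1 satisfies, for every policy $\tau$,*
$$T(\rho)\le T(\tau)+\frac\kappa hL(\tau),\qquad L(\rho)\le\kappa L(\tau)+h\,T(\tau).\tag{1}$$
*In particular:*

*(a) With $h=\kappa\lambda$, we have $\theta_\lambda(\rho)\le(1+\kappa)\mathrm{OPT}$. Some deterministic threshold rule meets the same bound.*

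*(b) Let $\alpha,\beta>0$ satisfy $1/\alpha+\kappa/\beta\le1$. If some policy has latency at most $T_0>0$ and loss at most $L_0>0$, then $h=(\beta-\kappa)L_0/T_0$ gives latency at most $\alpha T_0$ and loss at most $\beta L_0$.*

The random rule is also a starting point from which the thresholds can be fixed one at a time.

**Corollary 3.2** (Efficient Tuning). *If a $\kappa$-instance is given as $W$ weighted traces, one backward sweep finds thresholds with $\theta_\lambda\le(1+\kappa)\mathrm{OPT}$ in $O(nW\log W)$ arithmetic operations.*

*If traces can only be sampled and $R_i+\lambda C_i\le1$, then $O(\varepsilon^{-2}\log\frac1{\varepsilon\delta})$ traces suffice to find thresholds with $\theta_\lambda\le(1+\kappa)\mathrm{OPT}+3\varepsilon$, with probability $1-\delta$.*

Inexact scores are charged only at the exit that is taken, so their errors do not accumulate with depth.

**Proposition 3.3** (Inexact Scores). *Run Algorithm 1 with $h=\kappa\lambda$ on any $\mathcal F_i$-measurable scores $\widehat R_i\ge0$ in place of $R_i$. On a $\kappa$-instance,*
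$$\theta_\lambda(\rho)\le(1+\kappa)\mathrm{OPT}+\mathbb E|\widehat R_\rho-R_\rho|.$$

**Remark.** The thresholds must be allowed to differ between exits. Take unit costs and $\lambda=1$. Let $R_1=\sqrt n$. With probability $1/\sqrt n$ the loss stays at this value, and otherwise it is $0$ from exit 2 onward. Stopping at exit 2 costs $3$, while every shared threshold costs at least $\sqrt n$.

The proofs for this section are in Appendix B.

## 4 On the Limits of Thresholding

### 4.1 Comparing Against Online Optimal

Algorithm 1 uses no knowledge of the distribution. In the worst case, complete knowledge adds nothing, even if thresholds are replaced by arbitrary stopping sets.

**Theorem 4.1** (Exact Frontier). *Fix $\kappa\ge1$.*

*(a) For every $\varepsilon>0$ there is a $\kappa$-instance, with $\lambda=1/\kappa$, on which every memoryless rule has $\theta_\lambda>(1+\kappa-\varepsilon)\mathrm{OPT}$.*

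*(b) If $\alpha,\beta>0$ and $1/\alpha+\kappa/\beta>1$, there are a $\kappa$-instance and a policy $\tau$ such that no randomized memoryless rule has both latency at most $\alpha T(\tau)$ and loss at most $\beta L(\tau)$.*

*In both parts the competing policy observes only the losses.*

### 4.2 Comparing Against the Best Thresholds

One might hope to do better against the weaker benchmark of perfectly tuned thresholds. The same barrier appears, now for computational reasons.

**Theorem 4.2** (Optimal Hardness of Tuning). *Fix a rational $\kappa\ge1$. The following tasks are NP-hard for $\kappa$-instances given as lists of weighted traces.*

*(a) For any fixed $\varepsilon\in(0,\kappa]$: find a memoryless rule whose $\theta_\lambda$ is at most $1+\kappa-\varepsilon$ times that of the best threshold rule.*

*(b) For any fixed rationals $\alpha,\beta\ge1$ with $1/\alpha+\kappa/\beta>1$: given targets $(T_0,L_0)$ that some threshold rule meets, find a mixture of memoryless rules that meets $(\alpha T_0,\beta L_0)$.*

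By Lemma 2.4 and rescaling, the case $\kappa=1$ of both theorems holds for calibrated binary classifiers. With no bound on $\kappa$, tuning has no constant-factor approximation unless P = NP.

The construction mixes two kinds of input. An *easy* input keeps a high loss until a known layer, where the loss vanishes. A *stubborn* input has a loss that, after one step of overthinking, is essentially a martingale, so computing on it is wasted. Each stubborn input imitates a series of easy inputs. A rule that stops such inputs often pays in loss, and a rule that stops them rarely pays in latency.

A rule could soften this trade-off by spacing its stops regularly. We prevent this by choosing the imitated inputs at a random scale. The low-order digits of the losses then carry a classification problem, which decides whether thresholds can separate the two kinds. See Appendix C.

## 5 On Exit Policies with Memory

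### 5.1 Exit via a Single Clock

A policy can pass the barrier of §4 by remembering one number. Below, a fraction with denominator $0$ is $+\infty$.

> **Algorithm 2: Exit by Clock**
>
> **Require:** costs $c_1,\dots,c_n$ and a parameter $a\ge0$.
> 1. Set $A_0=0$.
> 2. At exit $i<n$, set $A_i=A_{i-1}+c_{i+1}/R_i$, and stop if $A_i>a$.
> 3. At exit $n$, stop.

**Theorem 5.1** (Optimality of the Clock). *Let $K=1/(1-e^{-1/\kappa})$.*

*(a) On every $\kappa$-instance, Algorithm 2 has expected $\theta_\lambda\le K\cdot\mathrm{OPT}$ when $a$ has density proportional to $e^{\lambda a}$ on $[0,1/(\kappa\lambda)]$.*

*(b) Fix $\varepsilon>0$, a sample size $W$, and any learner that maps $W$ independent traces to a policy. On some $\kappa$-instance, the expected $\theta_\lambda$ of its output exceeds $(K-\varepsilon)\mathrm{OPT}$.*

For calibrated models, $K=e/(e-1)\approx1.582$.

### 5.2 What Recall Contributes

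The recall objective of [YZMX25a] replaces $R_i$ by $M_i=\min_{j\le i}R_j$. This is appropriate if $R_j$ is the realized loss of exit $j$.

The sequence $M$ is nonincreasing. It therefore has $\kappa=1$ even for the filtration that reveals the whole trace at once. By Theorem 3.1, thresholds on the running minimum are within a factor $2$ of the *offline* optimum $\mathbb E[\min_i(R_i+\lambda C_i)]$, under arbitrary correlation. This gives a guarantee for the form of rule observed in [YZMX25a]. In the same setting, Theorem 5.1(a) recovers a ratio $e/(e-1)$ known from [CGT+20].

If $R_j$ is a confidence score, later evidence changes the error probability of exit $j$. The minimum $M_i$ then need not be the loss of any available prediction.

**Proposition 5.2** (Recall Under Calibration). *In a calibrated model, returning an earlier exit never lowers the error probability of a policy. Moreover, there are calibrated Markovian instances with three exits on which the minimizer of the recall objective loses an arbitrarily large factor to a threshold rule, measured by true error plus latency.*

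The proofs for this section are in Appendix D.

## 6 Conclusions

Thresholding costs a factor of exactly $1+\kappa$ against the online optimum in the worst case. The same factor is the limit of efficient tuning, and random thresholds attain it. For calibrated models the factor is $2$. It drops to $e/(e-1)$ with one number of memory, and recall is not needed.

These results are theoretical, and we have not measured $\kappa$ on trained networks. The lower bounds use very many exits and a wide range of costs, so better constants may hold for shallow cascades. We also leave open the exact ratio of thresholds on the running minimum against the offline optimum. It lies between $e/(e-1)$ and $2$.

# Appendix

## A Related Work

**Early Exit Models and Cascades.** The closest work is [YZMX25a], which [YZMX25b] extends to skipping and to trees. Both compute optimal policies from a known Markov model with finitely many states. Jitkrittum et al. [JGM+23] characterize optimal deferral and identify situations in which confidence is a poor guide. Streeter [Str18] gives a constant-factor algorithm for assembling cascades under a decomposable accuracy constraint. His benchmark is a restricted class of cascades, whereas Theorem 3.1 compares with all online policies.

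**Sequential Analysis and Optimal Stopping.** Stopping rules based on posterior risk are classical. Bickel and Yahav [BY67] prove asymptotic optimality under regularity conditions as the sampling cost vanishes. Our bounds hold at every cost and need no such conditions. Constant guarantees against a prophet generally fail for minimization [LM24]. The online optimum can be approximated much more closely when conditional futures can be simulated [CG18, AAI+26]. Algorithms 1 and 2 see only the realized losses.

**Rent-or-Buy Problems.** Choosing an action with probability inversely proportional to its cost is the idea behind harmonic online algorithms [RS94]. The exponential distributions in Theorem 5.1 come from ski rental [KMMO94]. Chawla et al. [CGT+20] treat nonincreasing purchase prices, and they also use hidden signals to limit learning. Theorems 3.1 and 5.1 allow prices that can rise, where no constant guarantee against the offline optimum exists.

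**Hardness of Simple Policies.** Exact optimization of tree-shaped stopping rules is NP-hard [CM22]. Our reduction starts from Feldman's hardness theorem for agnostically learning monomials [Fel06]. Lemma C.3 uses the random-scale martingale argument of [Dru13, FKT17].

## B More Details from Thresholding with No Recall

*Proof of Lemma 2.4.* For a fixed action $a$, the process $\mathbb E[\ell(a,Y)\mid\mathcal F_i]$ is a martingale. A minimum of martingales is a supermartingale.

For the converse, $z_i=1-2R_i$ is a submartingale in $[0,1]$. Put $s_1=1$ and $s_{i+1}=s_i\xi_{i+1}$. Here $\xi_{i+1}\in\{\pm1\}$ is drawn with a fresh coin and has mean $z_i/\mathbb E[z_{i+1}\mid\mathcal F_i]$, where $0/0$ is read as $0$. Then $s_iz_i$ is a martingale in the filtration enlarged by these coins. Draw $Y\in\{\pm1\}$ with conditional mean $s_nz_n$. The posterior of $Y=1$ at exit $i$ is $(1+s_iz_i)/2$, so the conditional error is $R_i$. Independent coins do not change $\mathrm{OPT}$. □

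**Lemma B.1** (Stopping Late). *On a $\kappa$-instance, any two policies satisfy $\mathbb E[R_\rho;\rho\ge\tau]\le\kappa L(\tau)$.*

*Proof.* Condition on the coins of both policies. The left side is at most
$$\sum_i\mathbb E[R_{\max(\rho,i)};\tau=i]\le\kappa\sum_i\mathbb E[R_i;\tau=i].\qquad\square$$

**Lemma B.2** (Balance). *For Algorithm 1, every $i<n$ and every $A\in\mathcal F_i$,*
$$\mathbb E[R_i;\,A,\ \rho=i]=h\,c_{i+1}\Pr(A,\ \rho>i).$$

*Proof.* If $c_{i+1}>0$, then $\Pr(\sigma_i\ge r)=hc_{i+1}/(hc_{i+1}+r)$ for $r\ge0$. Hence
$$r\Pr(\sigma_i\ge r)=hc_{i+1}\Pr(\sigma_i<r).$$
If $c_{i+1}=0$, both sides vanish. Now condition on $\mathcal F_i$ and $\sigma_1,\dots,\sigma_{i-1}$. These determine $R_i$, $A$ and $\{\rho\ge i\}$, and they are independent of $\sigma_i$. □

*Proof of Theorem 3.1.* By linearity we may assume that $\tau$ uses no coins. Apply Lemma B.2 with $A=\{\tau>i\}$ and sum over $i<n$:
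$$\mathbb E[R_\rho;\rho<\tau]=h\,\mathbb E[C_{\min(\rho,\tau)}-c_1]\le hT(\tau).\tag{2}$$
Apply it again with $A=\{\tau\le i\}$:
$$h\,\mathbb E[(C_\rho-C_\tau)_+]=\mathbb E[R_\rho;\tau\le\rho<n]\le\mathbb E[R_\rho;\rho\ge\tau].\tag{3}$$
Together with Lemma B.1, these give (1).

For $h=\kappa\lambda$, (1) yields $\theta_\lambda(\rho)\le(1+\kappa)\theta_\lambda(\tau)$. Some realization of the thresholds is no worse than their average, which proves (a). In (b) we have $\beta>\kappa$. The stated $h$ gives loss at most $\beta L_0$ and latency at most $\beta T_0/(\beta-\kappa)\le\alpha T_0$. □

*Proof of Corollary 3.2.* For each trace and each $i$, compute the probability that Algorithm 1 reaches exit $i$. Then process $i=n-1,\dots,1$. Keep the earlier thresholds random and the later ones as already fixed, and replace $\sigma_i$ by a constant minimizing the expected objective. This never increases the objective. Each trace has a known probability of reaching exit $i$ and a known cost of continuing, so one sort by $R_i$ finds the minimizer.

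For the second claim, let $\mu\le1$ be the expected objective of Algorithm 1, and let $\varepsilon\le1$. By Markov's inequality, one draw of the thresholds has objective at most $\mu+\varepsilon$ with probability at least $\varepsilon/2$. Make $\lceil(2/\varepsilon)\ln(2/\delta)\rceil$ draws. By Hoeffding's inequality, the stated number of traces estimates all their objectives within $\varepsilon$, with probability $1-\delta/2$. Return the draw with the best estimate. □

*Proof of Proposition 3.3.* Relations (2) and (3) now hold with $\widehat R$ in place of $R$. Split $\mathbb E|\widehat R_\rho-R_\rho|=\Delta_1+\Delta_2$ over the events $\rho<\tau$ and $\rho\ge\tau$. Lemma B.1 gives
$$L(\rho)\le hT(\tau)+\Delta_1+\kappa L(\tau),\qquad T(\rho)\le T(\tau)+\frac{\kappa L(\tau)+\Delta_2}{h}.$$
Set $h=\kappa\lambda$ and use $\kappa\ge1$. □

## C More Details from the Limits of Thresholding

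### C.1 Gadgets

A *gadget* is a pair $(P,Q)$ of distributions on $\{0,1\}^m$. A *test* is a disjunction of literals or a constant function.

- The gadget is *$\delta$-blind* if $P(f=1)\le Q(f=1)+\delta$ for every test $f$.
- It is *$\delta$-separable* if some $f(x)=\bigvee_{r\in S}x_r$ has $P(f=1)\ge1-\delta$ and $Q(f=1)\le\delta$.

We use one external result. The version for monomials is equivalent to it by negating the labels.

**Theorem C.1** ([Fel06]; see [FGRW12] for a stronger form). *For every fixed $\zeta>0$, given a finite list of labeled Boolean vectors, it is NP-hard to distinguish the following cases: some disjunction of literals agrees with at least a $1-\zeta$ fraction of the labels, or every test agrees with at most a $1/2+\zeta$ fraction.*

**Lemma C.2.** *Fix $\delta\in(0,1)$.*

*(a) There is a $\delta$-blind gadget in which $P$ and $Q$ have disjoint supports.*

*(b) It is NP-hard to distinguish explicitly listed $\delta$-separable gadgets from $\delta$-blind ones.*

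*Proof.* (a) Choose $m$ with $2^{1-m}\le\delta$. Let $P$ and $Q$ be uniform on the strings of even and odd parity. The zero set of a test is empty or a subcube. It has equal mass under $P$ and $Q$ unless it is a single point, and then the masses differ by $2^{1-m}$.

(b) Apply Theorem C.1 with $\zeta=\delta/4$. Append the negation of every coordinate, so that each disjunction can be written without negations. Let $w$ be the fraction of positive labels. If $|w-1/2|>\zeta$, a constant test rules out the second case, and we output a fixed separable gadget.

Otherwise let $P$ and $Q$ be the distributions of the positive and negative examples. In the first case, both error rates are at most $\zeta/(1/2-\zeta)\le\delta$. In the second case, the agreement of a test is within $\zeta$ of $\frac12\big(1+P(f=1)-Q(f=1)\big)$. Hence $P(f=1)-Q(f=1)\le4\zeta$. □

### C.2 Itineraries at a Random Scale

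**Lemma C.3.** *Let $N=k^d$. There is a distribution $\nu$ on sequences $j_1<\dots<j_k$ in $[N]$ with the following property. For every $a\in[0,1]^N$ with mean $\bar a$, and every $s\le k$,*
$$\mathbb E_\nu\prod_{r\le s}(1-a_{j_r})\ge(1-\bar a)^s-\frac k{\sqrt d}.$$

*Proof.* Identify $[N]$ with the leaves of the complete $k$-ary tree of depth $d$, from left to right. Choose a uniform depth in $\{0,\dots,d-1\}$ and a uniform node $v$ at that depth. Let $v_1,\dots,v_k$ be its children. Independently for each $r$, let $j_r$ be a uniform leaf below $v_r$.

Write $a(u)$ for the average of $a$ below a node $u$. Along a uniform root-to-leaf path these averages form a martingale in $[0,1]$, so its expected squared increments sum to at most $1$. By Cauchy–Schwarz,
$$\mathbb E\sum_{r\le k}|a(v_r)-a(v)|\le k/\sqrt d.$$
Given $v$, the expected product equals
$$\prod_{r\le s}(1-a(v_r))\ge(1-a(v))^s-\sum_{r\le k}|a(v_r)-a(v)|.$$
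Since $\mathbb E\,a(v)=\bar a$, Jensen's inequality finishes the proof. □

### C.3 The Instance

Let $\gamma\le1/(2\kappa)$ be the reciprocal of an integer, and set
$$k=\gamma^{-2},\qquad\delta=\gamma^3,\qquad d=\gamma^{-10},\qquad N=k^d,\qquad H_j=\gamma^{-j}.$$
Then $k/\sqrt d=\delta$ and $(1-\delta)^k\ge1-\gamma$. Fix a gadget $(P,Q)$ on $m$ bits, and put $\eta=\delta/(2m+1)$.

**Exits.** There are $N$ consecutive blocks. Block $j$ has $m$ *test exits* followed by one *release exit*. Every exit in block $j$ has cumulative latency $\gamma H_j$.

**Parking.** A trace *parked at level $j$ with string $x$* has loss $H_j$ until block $j$ begins. At test exit $r$ of block $j$, its loss is
$$H_j\big(1-\eta(2r+x_r)\big).$$
These values decrease with $r$ and lie in $[(1-\delta)H_j,H_j]$. The parking period ends just before the release exit of block $j$.

**Easy traces.** An easy trace of level $j$ starts parked at level $j$ with $x\sim Q$. From the release exit of block $j$ onward, its loss is $0$. These traces have total weight $1/(N\gamma H_j)$.

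**Stubborn traces.** A stubborn trace has an itinerary $J=(j_1,\dots,j_k)$. It starts parked at level $j_1$ with $x\sim P$. For $s<k$, at the release exit of block $j_s$, it becomes parked at level $j_{s+1}$ with a fresh $x\sim P$ with probability $q_s$. Otherwise its loss becomes $0$ for good. The probabilities are
$$q_1=\kappa(1-\delta)\frac{H_{j_1}}{H_{j_2}},\qquad q_s=(1-\delta)\frac{H_{j_s}}{H_{j_{s+1}}}\quad(s\ge2).$$
A trace that completes its itinerary has loss $(1-\delta)H_{j_k}$ from the release exit of block $j_k$ onward. The traces with itinerary $J$ have total weight $\nu(J)/H_{j_1}$. Note that
$$q_1\cdots q_{s-1}=\kappa(1-\delta)^{s-1}H_{j_1}/H_{j_s}\qquad(2\le s\le k).\tag{4}$$

We compute $T$ and $L$ with these unnormalized weights. Normalizing multiplies all of them by one constant and changes no ratio.

**Lemma C.4.** *This is a $\kappa$-instance.*

*Proof.* Use the filtration that reveals the kind of trace, its level or itinerary, and all its strings at the start, and reveals each transition when it occurs. Let $G_i=\kappa R_i$ on a stubborn trace before the release exit of block $j_1$. Let $G_i=R_i$ in all other cases.

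Losses do not increase during a parking period, and they end it at $(1-\delta)H_j$ or above. By the choice of $q_s$, the process $G$ is a supermartingale. Also $R\le G\le\kappa R$. Hence $\mathbb E[R_\rho\mid\mathcal F_i]\le G_i\le\kappa R_i$ for $\rho\ge i$. By the tower property, the bound also holds in the filtration generated by the losses. □

**Lemma C.5** (Good Policies). *If $P$ and $Q$ have disjoint supports, some policy that observes only the losses has $T,L\le1+2\gamma$. If the gadget is $\delta$-separable, some threshold rule has $T,L\le1+2\gamma$.*

*Proof.* With disjoint supports, the policy reads $x$ from the test exits of the block at which the trace is first parked. It stops at the last test exit if $x$ is in the support of $P$, and at the release exit otherwise. Easy traces contribute latency $1$ and loss $0$. Stubborn traces contribute latency $\gamma$ and loss at most $1$.

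Now let $f=\bigvee_{r\in S}x_r$ separate the gadget. In block $j$ use the following thresholds:

- $H_j(1-\eta(2r+1))$ at each test exit $r\in S$;
- $0$ at the other test exits;
- $H_j$ at the release exit.

A parked trace is stopped during its parking period exactly when $f(x)=1$, and only in its own block. A trace that falls to $0$ or completes its itinerary is stopped at once.

Easy traces contribute latency $1$ and loss at most $\delta/\gamma=\gamma^2$. A stubborn trace always stops in some block $j_s$, with latency $\gamma H_{j_s}$ and loss at most $H_{j_s}$. By (4), for $s\ge2$ it reaches that block with probability at most $\kappa\delta^{s-1}H_{j_1}/H_{j_s}$. Stubborn traces therefore contribute loss at most $1+2\kappa\delta\le1+\gamma^2$ and latency at most $\gamma(1+\gamma^2)$. □

**Lemma C.6** (Memoryless Rules). *Fix $\kappa$ and $\lambda>0$. If the gadget is $\delta$-blind, every randomized memoryless rule satisfies*
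$$L+\lambda T\ge(\sqrt\kappa+\sqrt\lambda)^2-o(1)\qquad\text{as }\gamma\to0,$$
*uniformly over gadgets and rules.*

*Proof.* By linearity it suffices to treat a deterministic rule. Let $p_j$ be the probability that it stops an easy trace of level $j$ while the trace is parked. Let $p$ be the average of the $p_j$. The easy traces contribute
$$L_{\rm easy}\ge(1-\delta)p/\gamma,\qquad T_{\rm easy}\ge1-p.\tag{5}$$

*Step 1: one parking period.* A stubborn trace that becomes parked at level $j$ is stopped during that period with probability at most $a_j=\min(1,p_j+\delta)$.

Indeed, if some stopping set before block $j$ contains $H_j$, then $p_j=1$. Otherwise, both kinds of trace can be stopped only at the test exits of block $j$. The decision at test exit $r$ depends only on $x_r$. So both kinds are stopped exactly when $f_j(x)=1$, for one test $f_j$, and blindness applies.

*Step 2: one itinerary.* Fix $J$. Let $S_s$ be the product, over the first $s$ parking periods, of the conditional probabilities of not being stopped. The strings and transitions are independent, so the trace completes period $s$ unstopped with probability $q_1\cdots q_{s-1}S_s$. By Step 1 and Lemma C.3,
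$$\mathbb E_\nu S_s\ge(1-\bar a)^s-\delta,\qquad\text{where }\bar a\le p+\delta.\tag{6}$$

A trace that completes period $s\ge2$ has paid the latency between blocks $j_{s-1}$ and $j_s$. This is at least $\gamma(1-\gamma)H_{j_s}$. By (4),
$$T_{\rm stub}\ge\kappa\gamma(1-\gamma)^2\sum_{s=2}^k\mathbb E_\nu S_s.\tag{7}$$

The trace is stopped in period $s\ge2$ with probability $q_1\cdots q_{s-1}(S_{s-1}-S_s)$, at loss at least $(1-\delta)H_{j_s}$. It completes the itinerary with probability $q_1\cdots q_{k-1}S_k$, and then its loss is $(1-\delta)H_{j_k}$. Using (4) and telescoping,
$$L_{\rm stub}\ge\kappa(1-\gamma)\,\mathbb E_\nu S_1.\tag{8}$$

*Step 3: the trade-off.* If $p/\gamma\ge2(\sqrt\kappa+\sqrt\lambda)^2$, then (5) already proves the claim. Otherwise $p=O(\gamma)$. Put $g=p/\gamma+\sqrt\gamma$ and $b=\gamma g$. Then $\bar a\le b=O(\gamma)$ and $kb\ge\gamma^{-1/2}$. Hence
$$\gamma\sum_{s=2}^k(1-\bar a)^s\ge\frac{(1-b)^2-(1-b)^{k+1}}{g}=\frac{1-o(1)}g.$$
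The terms $-\delta$ in (6) change (7) by at most $\kappa\gamma k\delta=o(1)$. Combining (5)–(8),
$$L\ge\kappa+g-o(1),\qquad T\ge1+\frac{(1-o(1))\kappa}g-o(1).$$
By the AM–GM inequality, $L+\lambda T\ge\kappa+\lambda+2\sqrt{\kappa\lambda}-o(1)$. □

### C.4 Proofs of the Lower Bounds

*Proof of Theorem 4.1.* Use the gadget of Lemma C.2(a), and let $\tau$ be the policy of Lemma C.5.

(a) For $\lambda=1/\kappa$,
$$(\sqrt\kappa+\sqrt\lambda)^2=(1+\kappa)(1+\lambda).$$
Since $\mathrm{OPT}\le(1+2\gamma)(1+\lambda)$, Lemma C.6 gives the claim for small $\gamma$.

(b) For $\lambda=\beta^2/(\kappa\alpha^2)$,
$$(\sqrt\kappa+\sqrt\lambda)^2=\Big(\frac1\alpha+\frac\kappa\beta\Big)(\beta+\lambda\alpha)>\beta+\lambda\alpha.$$
A rule meeting both targets would have $L+\lambda T\le(1+2\gamma)(\beta+\lambda\alpha)$. For small $\gamma$ this contradicts Lemma C.6. □

*Proof of Theorem 4.2.* Fix a sufficiently small $\gamma$, and build the instance from a gadget of Lemma C.2(b). The numbers $k$, $N$ and $H_j$ are constants. There are $N(m+1)$ exits and $O(|\mathrm{supp}\,Q|+|\mathrm{supp}\,P|^k)$ traces, all with rational data. The reduction thus runs in polynomial time. Set $T_0=L_0=1+2\gamma$ in unnormalized units, and take $\lambda=1/\kappa$ in (a).

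If the gadget is separable, a threshold rule meets $(T_0,L_0)$ by Lemma C.5. If it is blind, the preceding proof shows that every memoryless rule has
$$\theta_\lambda>(1+\kappa-\varepsilon)(L_0+\lambda T_0)$$
in case (a), and that no mixture meets $(\alpha T_0,\beta L_0)$ in case (b). A proposed rule can be evaluated on the listed traces in polynomial time. An algorithm for either task would therefore distinguish the two kinds of gadget. □

Zero losses and zero costs are not essential. Adding a sufficiently small constant to all losses and costs preserves the overthinking bound and the strict gaps.

## D More Details from Exit Policies with Memory

*Proof of Theorem 5.1(a).* Let $\rho_u$ be Algorithm 2 with parameter $u$, and put $A_n=\infty$. Then $\rho_u=i$ exactly when $A_{i-1}\le u<A_i$. For $i<n$,
$$\int_0^\infty R_i\,\mathbf 1\{\rho_u=i\}\,du\le c_{i+1},$$
with equality if $A_i<\infty$. On every trace, and for every policy $\tau$, it follows that
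$$C_{\rho_a}\le c_1+\int_0^aR_{\rho_u}\,du,\qquad\int_0^\infty R_{\rho_u}\mathbf 1\{\rho_u<\tau\}\,du\le C_\tau-c_1.\tag{9}$$

Let $b=1/(\kappa\lambda)$. The density of $a$ is $f(u)=\lambda e^{\lambda u}/(e^{\lambda b}-1)$. It satisfies $f(u)+\lambda\Pr(a>u)=\lambda K$ on $[0,b]$. By the first part of (9),
$$\mathbb E_a\,\theta_\lambda(\rho_a)\le\lambda c_1+\lambda K\int_0^b\mathbb E[R_{\rho_u}]\,du.$$
By the second part of (9) and Lemma B.1, the integral is at most $T(\tau)-c_1+b\kappa L(\tau)$. Since $K\ge1$, the right side is at most $K\theta_\lambda(\tau)$. □

*Proof of Theorem 5.1(b).* Take $\lambda=1$ and $n=m+2$. Let $c_1=c_2=0$, and let all other costs be $1/m$. Generate a random loss sequence as follows:

- $R_1=1$.
- $R_2=\kappa$ with probability $1/\kappa$, and $R_2=0$ otherwise.
- At each later exit, a nonzero loss falls to $0$ with probability $1/(\kappa m)$ and is otherwise unchanged. A zero loss stays zero.

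The process $R_i+C_i$ is a submartingale in its own filtration. A policy with no information about the future therefore pays at least $1$ in expectation.

A policy that knows the sequence can stop when the loss falls to $0$. If this never happens, it stops at exit 1 and pays $1=C_n$. Its expected cost is
$$v_m=\frac1{\kappa m}\sum_{s=0}^{m-1}\Big(1-\frac1{\kappa m}\Big)^s=1-\Big(1-\frac1{\kappa m}\Big)^m\longrightarrow\frac1K.$$

Now draw a table of $D$ independent such sequences. The table defines an instance in which each input selects a uniform row, and the row number is observed at exit 1. Every row has $R_j\le\kappa R_i$ for $j\ge i$, so this is a $\kappa$-instance. Its online optimum knows the table. The average of $\mathrm{OPT}$ over tables is therefore at most $v_m$.

With probability at least $1-W/D$, the row of a new input did not occur in the learner's sample. Its sequence is then independent of the learned policy and of the row number. So the learner's cost, averaged over tables, is at least $1-W/D$. Choose $m$ and $D$ with $1-W/D>(K-\varepsilon)v_m$. Some table then satisfies the claim. □

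*Proof of Proposition 5.2.* Given $\mathcal F_i$, any prediction $y$ is wrong with probability $1-\pi_i(y)\ge R_i$. This includes the predictions of earlier exits, which proves the first claim.

For the second, take $0<r<1/4$, $\lambda=1$ and costs $(0,0,2r)$. Let $R_1=r$ and $R_3=0$. Let $R_2=1/2$ with probability $2r$, and $R_2=0$ otherwise. This sequence is a Markov chain and a supermartingale, so Lemma 2.4 realizes it as a calibrated binary model.

The minimizer of the recall objective moves to exit 2, which is free and lowers the expected minimum. If $R_2=1/2$, it stops and returns exit 1, because $r<c_3$. On that event the posterior is uniform, so the returned prediction is wrong with probability $1/2$. Its true cost is therefore $r$.

The rule with $\sigma_1=\sigma_2=0$ makes no errors and has latency $4r^2$. The ratio is $1/(4r)$, which is unbounded as $r\to0$. □
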